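# Self-Correcting Walks for Vector Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for the Gram-Schmidt walk under inexact sampling deteriorate polynomially with the number of vectors. We show that a walk with feedback can avoid this accumulation. In our model the walk knows the vectors, computes exactly, and commits one sign at a time in an order of its choice. An adaptive adversary shifts the probability of each sign by up to $\varepsilon$, and the walk sees the outcome but cannot undo it. For every $\varepsilon<1/2$, the optimal worst-case discrepancy of arbitrarily many vectors in the Euclidean unit ball of $\mathbb R^m$, at success probability $0.9$, is
$$\Theta\Big(1+\frac{\log 2m}{\log((1-\varepsilon)/\varepsilon)}\Big).$$
We also determine the optimal order of Spencer's bound for square matrices in this model, and prove a Banaszczyk-type bound for any norm fixed in advance. The walks run in randomized polynomial time. Knowing the vectors is necessary: every online walk can be forced to expected Euclidean discrepancy $\varepsilon\sqrt n$ on $n$ unit vectors in the plane.

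## 1 Introduction

Splitting a collection of vectors into two groups with nearly equal sums is a basic step in data compression and experimental design. For a matrix $B=[b_1,\dots,b_n]\in\mathbb R^{m\times n}$, the quality of the best split is its discrepancy,
$$\operatorname{disc}(B)=\min_{z\in\{\pm1\}^n}\|Bz\|_\infty .$$
When $\|b_i\|_2\le1$, the main bounds of the subject do not grow with $n$. For example, the Gram-Schmidt walk samples signs for which $Bz$ is $1$-subgaussian, however many columns there are [6, 11].

Anand, van den Brand and Chen [3] ask what remains of this guarantee when the walk is executed imperfectly. They allow biased, history-dependent errors in its least-squares solves, updates and branch probabilities. Even if only the probabilities are wrong, each by at most $\varepsilon$, their discrepancy bound is $O(\sqrt{\log 2m}+n^{3/2}\varepsilon)$. The accuracy they require therefore grows with the instance.

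This suggests a question about vector balancing itself. Must errors accumulate, or is there a constant error rate that a suitable walk can absorb indefinitely? We study sampling errors, and we let them act on the committed sign, so that they cannot be repaired by repeating a computation. This also describes a faulty irreversible write, or a subject who takes the other treatment. The walk can respond only through the signs it has not yet committed.

Our contributions are as follows.

1. **A threshold theorem with the optimal rate.** Errors need not accumulate for any $\varepsilon<1/2$, and they must at $\varepsilon=1/2$. Below the threshold we find the optimal Komlós bound, up to a universal constant, for all $m$ and $\varepsilon$. With $\varepsilon=2^{-b}$ and $b\ge2$, it is $\Theta(1+(\log m)/b)$.
2. **Robust forms of the theorems of Banaszczyk and Spencer.** For any prescribed norm we obtain a bound independent of $n$. For $n\times n$ matrices with entries in $[-1,1]$, discrepancy $O(\sqrt n)$ survives $\varepsilon=0.49$, and we find the optimal dependence on $\varepsilon$.
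3. **Self-correction requires lookahead.** The walks above know all the vectors. No online walk can prevent accumulation.

### 1.1 Related Works

**Vector balancing.** The error-free benchmarks are the theorems of Spencer [23] and Banaszczyk [5], and the Komlós bound recently proved by Guo, Fang and Lu [10] (see also [12]). We use the Komlós bound as a black box, and only for small $\varepsilon$. Our argument for Spencer's setting projects a Gaussian onto a convex body, following Rothvoss [19].

**Online walks.** The closest earlier algorithm is the self-balancing walk of Alweiss, Liu and Sawhney [2]. Slowed down so that its probabilities stay in $[\varepsilon,1-\varepsilon]$, it handles independent sign flips of known rate with discrepancy $O(\sqrt{\log 2n\log 2m}/(1-2\varepsilon))$. This bound grows with $n$ and does not extend to adversarial errors. We use its linear recursion as a building block. Optimal error-free online bounds are due to Kulkarni, Reis and Rothvoss [13] and, in linear time, to Aden-Ali [1]. From the latter we take the idea of writing a signing as a sum of coupled processes with known marginals.

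**Imperfect signs.** Bits with bounded conditional bias appear in Efron's biased coin design [8] and in the sources of Santha and Vazirani [20]. Our passage from adversarial to independent errors adapts the backward induction for random-turn games of Peres, Schramm, Sheffield and Wilson [17]. Dang et al. [7] study balancing when the vectors, rather than the signs, are noisy.

**Quantization and control.** Our coupling is the classical identity for subtractive dither [21]. Sums of saturated linear feedbacks are a standard way to stabilize a system with bounded controls [24]. We analyze such a sum with the Maurey-Pisier inequality [18].

## 2 Preliminaries and Notation

Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences. For $0\le\varepsilon<1/2$ put
$$\gamma=1-2\varepsilon,\qquad \Lambda=\log\frac{1-\varepsilon}{\varepsilon},$$
with $\Lambda=\infty$ at $\varepsilon=0$. We write $B_S$ for the columns indexed by $S$. The map $\operatorname{clip}_h$ truncates each coordinate to $[-h,h]$, and $\phi_h(v)=v-\operatorname{clip}_h(v)$ is the *overflow*. The letters $g,g',G$ denote standard Gaussian vectors.

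**Walks with sampling errors.** A *walk* knows $B$ and $\varepsilon$, and may toss private fair coins. Each step $t=1,\dots,n$ has three parts.

1. The walk chooses an uncommitted pivot $i_t$ and an intended probability $p_t\in[0,1]$.
2. An *error process* chooses $\hat p_t\in[0,1]$ with $|\hat p_t-p_t|\le\varepsilon$. It knows $B$, the walk, and the whole history, including the private coins tossed so far.
3. The sign $z(i_t)$ is set to $+1$ with probability $\hat p_t$, and to $-1$ otherwise. It is final, and the walk observes it.

Let $\operatorname{disc}_\varepsilon(B)$ be the least $D$ such that some walk achieves $\|Bz\|_\infty\le D$ with probability at least $0.9$ against every error process. Thus $\operatorname{disc}_0=\operatorname{disc}$.

The constraint on $\hat p_t$ is the one in [3]. There the coin chooses an endpoint of a segment, while here it is the sign itself. We do not model the arithmetic errors of [3], and running times count exact arithmetic operations and uniform random draws.

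**Fact 2.1 (Komlós rounding [10, 15]).** *If $\|b_i\|_2\le1$ for all $i$ and $x\in[-1,1]^n$, one can find in polynomial time $\chi\in\{\pm1\}^n$ with $\|B(\chi-x)\|_\infty\le C$.*

### 2.1 Technical Contributions

All implied constants below are universal.

**Theorem 2.2 (Komlós setting).** *For all $m\ge1$ and $0\le\varepsilon<1/2$,*
$$\sup_B\operatorname{disc}_\varepsilon(B)=\Theta\Big(1+\frac{\log 2m}{\Lambda}\Big),$$
*where $B$ ranges over matrices with $m$ rows and any number of columns of Euclidean norm at most one. A polynomial-time walk attains the upper bound.*

At $\varepsilon=1/2$ the error process can make all signs fair and independent. The discrepancy is then of order $\sqrt n$ already for a single row of ones.

**Theorem 2.3 (General norms).** *Let $\|b_i\|_2\le1$ and $0\le\varepsilon<1/2$. For each norm $\|\cdot\|$ on $\mathbb R^m$ there is a walk such that, against every error process,*
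$$\mathbb E\|Bz\|\le C\gamma^{-1}\sqrt{\log 2m}\;\mathbb E\|G\|.$$
*For each $2\le q<\infty$ there is likewise a walk with $\mathbb E\|Bz\|_q\le C\gamma^{-1}q\,m^{1/q}$. These walks can follow any prescribed order, and they run in polynomial time given an oracle for the norm.*

For constant $\varepsilon>0$, Theorem 2.2 shows that the factor $\sqrt{\log 2m}$ cannot be removed for general norms. For the Euclidean norm, the case $q=2$ recovers the error-free order $\sqrt m$.

**Theorem 2.4 (Spencer setting).** *For all $n\ge2$ and $0\le\varepsilon<1/2$,*
$$\sup_{A\in[-1,1]^{n\times n}}\operatorname{disc}_\varepsilon(A)=\Theta\Big(\sqrt{n\log\min\{2/\gamma,\;n\}}\Big).$$
*A polynomial-time walk attains the upper bound.*

Call a walk *online* if $i_t=t$ and $p_t$ depends only on $b_1,\dots,b_t$, the earlier outcomes and its private coins.

**Theorem 2.5 (Lower bound for online walks).** *For every online walk, every $n$ and every $0\le\varepsilon<1/2$, there are fixed unit vectors $b_1,\dots,b_n\in\mathbb R^2$ and an error process for which $\mathbb E\|Bz\|_2\ge\varepsilon\sqrt n$.*

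Unlike the Gram-Schmidt walk, our walks are given their objective in advance. Some such restriction is necessary. Take $B=I_m$ and a hidden uniform $\sigma\in\{\pm1\}^m$, and overwrite each $z(i)$ by $\sigma_i$ with probability $\varepsilon$. Then $\mathbb E\langle z,\sigma\rangle=\varepsilon m$. So every walk can be given bias $\varepsilon\sqrt m$ in some fixed unit direction.

## 3 The Self-Correcting Walk

**Reference processes.** An *$\varepsilon$-smooth process* generates signs $Z\in\{\pm1\}^n$ with no adversary. It has a random state $s_t$, which records the signs so far. The state $s_{t-1}$ determines an unused index $i_t$ and a probability $\rho_t\in[\varepsilon,1-\varepsilon]$. The process sets $Z(i_t)=+1$ with probability $\rho_t$, and then draws $s_t$ from a distribution determined by $s_{t-1}$ and $Z(i_t)$.

Fix such a process and a loss $f:\{\pm1\}^n\to[0,1]$. Let $V(s)$ be the expected final loss when the process continues from $s$. Let $V_+(s)$ and $V_-(s)$ be the same expectation given the next sign.

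> **Algorithm 1: Self-correcting walk**
>
> Draw the initial state $s_0$. For $t=1,\dots,n$:
>
> 1. Take the pivot $i_t$ prescribed by $s_{t-1}$.
> 2. Estimate each of $V_\pm(s_{t-1})$ from $\lceil(n/\eta)^2\rceil$ fresh simulations.
> 3. Request the sign with the smaller estimate, by choosing $p_t\in\{0,1\}$.
> 4. Observe $z(i_t)$, and draw $s_t$ as the process would after that outcome.

**Lemma 3.1.** *For every $\eta>0$ and every error process, Algorithm 1 satisfies $\mathbb Ef(z)\le\mathbb Ef(Z)+\eta$.*

*Proof.* Let $\underline V\le\overline V$ be the two values $V_\pm(s_{t-1})$, and let $\Delta_t$ be the sum of the two absolute estimation errors. Then $\mathbb E\Delta_t\le\eta/n$. The requested sign has value at most $\underline V+\Delta_t$, and it is obtained with probability at least $1-\varepsilon$. Given the history and the estimates, the expectation of $V(s_t)$ is therefore at most
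$$(1-\varepsilon)\underline V+\varepsilon\overline V+\Delta_t\;\le\;\rho_tV_++(1-\rho_t)V_-+\Delta_t\;=\;V(s_{t-1})+\Delta_t .$$
The inequality uses $\rho_t\in[\varepsilon,1-\varepsilon]$. Sum over $t$, and note that $V(s_n)=f(z)$ and $\mathbb EV(s_0)=\mathbb Ef(Z)$. ∎

**Analysis framework.** It remains to balance vectors using signs whose conditional means never leave $[-\gamma,\gamma]$. The Gram-Schmidt walk does not do this, because it drives nonpivot coordinates all the way to $\pm1$. Linear feedback occasionally asks for a mean outside the interval, and a union bound over these events brings back a dependence on $n$. We give three constructions, each of which can be simulated in polynomial time.

The first clips the linear feedback and passes the overflow to a second, slower controller, whose overflow goes to a third, and so on. Each overflow is an odd Lipschitz function of independent noise and is rarely nonzero. It is therefore dominated by a sparse Gaussian vector (Lemma A.2), and the contributions of the controllers form a convergent series.

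**Proposition 3.2.** *Let $\|b_i\|_2\le1$ and $2\le q<\infty$. There is an $\varepsilon$-smooth process with $i_t=t$ such that*
$$\big(\mathbb E|\langle BZ,\theta\rangle|^q\big)^{1/q}\le C\gamma^{-1}q\,\|\theta\|_2\qquad\text{for all }\theta\in\mathbb R^m.$$
*For $q=2+\log m$ it also satisfies $\mathbb E\|BZ\|\le C\gamma^{-1}\sqrt{\log 2m}\,\mathbb E\|G\|$ for every norm.*

The second construction treats rare errors. In each phase it rounds all but a $\sqrt\varepsilon$ fraction of the remaining columns, and it uses that fraction to cancel the errors by ridge regression.

**Proposition 3.3.** *There is a universal $\varepsilon_0\in(0,1/4)$ such that, if $\|b_i\|_2\le1$ and $1/m\le\varepsilon\le\varepsilon_0$, some $\varepsilon$-smooth process satisfies $\|BZ\|_\infty\le C\log m/\log(1/\varepsilon)$ with probability at least $0.95$.*

The third commits a random half of the remaining columns in each phase and adjusts the means of the other half by linear programming.

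**Proposition 3.4.** *For every $A\in[-1,1]^{n\times n}$, some $\varepsilon$-smooth process satisfies $\mathbb E\|AZ\|_\infty\le C\sqrt{n\log(2/\gamma)}$.*

**Proofs of the upper bounds.** For Theorem 2.3, apply Lemma 3.1 to Proposition 3.2 with $f(z)=\|Bz\|/\sum_i\|b_i\|$ and $\eta=1/n$. The additive loss is at most $\max_i\|b_i\|$. This is at most $2\,\mathbb E\|G\|$ by (4) below, and at most $1$ for $\ell_q$. The $\ell_q$ bound follows by summing the $q$th moments of the coordinates.

For Theorems 2.2 and 2.4, let $f$ indicate that the claimed bound fails, and take $\eta=0.05$. It suffices to give a smooth process that succeeds with probability $0.95$. For Theorem 2.2 there are three cases.

- If $\varepsilon\ge\varepsilon_0$, then $\Lambda=\Theta(\gamma)$. Proposition 3.2 and Markov's inequality give the bound $C\gamma^{-1}\log 2m$.
- If $\varepsilon<\varepsilon_0$ and $m<1/\varepsilon_0$, the same bound is $O(1)$.
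- Otherwise apply Proposition 3.3 with parameter $\max\{\varepsilon,1/m\}$. The resulting process is also $\varepsilon$-smooth.

For Theorem 2.4, use the better of Proposition 3.4 and independent fair signs, which give $O(\sqrt{n\log n})$. ∎

## 4 Conclusion

When the vectors are known and the outcomes are observed, sampling errors of any size below $1/2$ need not accumulate with the number of vectors. We determined their cost up to constants in the Komlós and Spencer settings, and showed that online walks cannot avoid accumulation. Two questions remain open. Do Theorems 2.2 and 2.4 hold for every prescribed order? And for constant $\varepsilon<1/2$, do $0/1$ matrices with $k$ ones per column satisfy $\operatorname{disc}_\varepsilon=O(\sqrt k+\log m)$?

---

**Outline of the Appendix**

- Appendix A states the standard inequalities we use and proves the overflow lemma.
- Appendix B proves Propositions 3.2, 3.3 and 3.4.
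- Appendix C proves the lower bounds.

## A Auxiliary Lemmas

**Fact A.1.**

(a) *Maurey-Pisier [18].* If $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz with $\mathbb EF(g)=0$ and $\Psi$ is convex, then $\mathbb E\Psi(F(g))\le\mathbb E\Psi(\tfrac\pi2F'(g)g')$. Here $F'$ is the Jacobian and $g'$ is independent of $g$.

(b) *Gaussian concentration [14].* If $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz with $\mathbb Ef(g)=0$, then $\Pr[|f(g)|\ge h]\le2e^{-h^2/(2L^2)}$.

(c) *Šidák [25] and Talagrand [26].* The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For closed $K$, we have $\mathbb E\operatorname{dist}(g,K)^2\le2\log(1/\Pr[g\in K])$.

(d) *Contraction [14, 16].* For independent fair signs $\sigma_j$, a bounded set $Y\subset\mathbb R^n$ and a bounded function $c$ on $Y$,
$$\mathbb E\sup_{y\in Y}\Big[\sum_j\sigma_j|y_j|+c(y)\Big]\le\mathbb E\sup_{y\in Y}\Big[\sum_j\sigma_jy_j+c(y)\Big].$$

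(e) *Matrix Chernoff [27].* Let $X_i\succeq0$ be independent $m\times m$ matrices with $\|X_i\|\le1/\lambda$ and $\sum_i\mathbb EX_i=I$. Then $\sum_iX_i\succeq I/2$ except with probability $me^{-\lambda/8}$.

(f) *Freedman [9].* Consider a martingale started at $0$, with increments of magnitude at most $2$ and total conditional variance at most $v$. Its absolute value ever reaches $a$ with probability at most $2(ev/(2a))^{a/2}$.

For $J\subseteq[n]$, let $g'_J$ be $g'$ with the coordinates outside $J$ set to zero.

**Lemma A.2 (Overflow lemma).** *Let $F:\mathbb R^n\to\mathbb R^n$ be odd and $1$-Lipschitz, let $h\ge0$, and put $J=\{j:|F_j(g)|\ge h\}$. For every convex $\Psi$,*
$$\mathbb E\Psi\big(\phi_h(F(g))\big)\le\mathbb E\Psi\big(\tfrac\pi2g'_J\big),$$
*where $g'$ is independent of $g$.*

*Proof.* The map $\tilde F=\phi_h\circ F$ is odd and $1$-Lipschitz, so Fact A.1(a) applies to it. Its Jacobian has operator norm at most one. If $j\notin J$, then $\tilde F_j$ vanishes near $g$, so row $j$ of the Jacobian is zero. Given $g$, the covariance of $\tilde F'(g)g'$ is thus at most that of $g'_J$. Add an independent Gaussian to make up the difference, and apply Jensen's inequality. ∎

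## B Missing Proofs

### B.1 Proof of Proposition 3.2

Call a map between vectors of length $n$ *causal* if its $t$th output depends only on the inputs before $t$.

**From a controller to signs.** Let $X:[-1,1]^n\to[-\gamma/2,\gamma/2]^n$ be causal. We generate $Z$ together with two sequences $u,u'$. At step $t$, draw $u_t$ uniformly from $[-1,1]$ and set
$$x_t=X_t(u)+X_t(u'),\qquad Z_t=\operatorname{sign}(x_t+u_t),\qquad u'_t=Z_t-x_t-u_t .$$
Given the past, $Z_t=+1$ with probability $(1+x_t)/2\in[\varepsilon,1-\varepsilon]$. Equivalently, one draws $Z_t$ first and then draws $u_t$ from the corresponding interval, $[-x_t,1]$ or $[-1,-x_t]$. So the process is $\varepsilon$-smooth.

The map $u_t\mapsto u'_t$ reflects each of these two intervals onto itself. Hence $u'_t$ is also uniform given the past. Each of $u$ and $u'$ is therefore uniform on $[-1,1]^n$, and
$$Z=\big(u+X(u)\big)+\big(u'+X(u')\big).$$
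By the triangle inequality, it suffices to construct $X$ so that $B(u+X(u))$ obeys the claimed bounds.

**One linear controller.** Fix $c\ge1$. For an input $v\in\mathbb R^n$, let $w_0=0$ and
$$y_t=\langle w_{t-1},b_t\rangle/c,\qquad w_t=w_{t-1}+(v_t-y_t)b_t .$$
This defines linear maps $y=L_cv$ and $w_n=B(v-y)=M_cv$, and $L_c$ is causal. Since $\|b_t\|_2^2\le c$,
$$\|w_t\|_2^2-\|w_{t-1}\|_2^2\le2cy_t(v_t-y_t)+c(v_t-y_t)^2=c(v_t^2-y_t^2).$$
Summing gives $\|w_t\|_2^2/c+\sum_{s\le t}y_s^2\le\|v\|_2^2$ for every $t$. Consequently
$$\|L_c\|\le1,\qquad\|M_c\|\le\sqrt c,\qquad|(L_cv)_t|\le\|v\|_2/\sqrt c.\tag{1}$$

**The cascade.** For $k\ge1$ let $h_k=\gamma2^{-k-1}$ and $c_k=4qk/h_k^2$. Define
$$v^{(0)}=u,\qquad y^{(k)}=L_{c_k}v^{(k-1)},\qquad v^{(k)}=\phi_{h_k}(y^{(k)}),\qquad X(u)=-\sum_{k=1}^n\operatorname{clip}_{h_k}(y^{(k)}).$$
The map $X$ is causal, and its coordinates are bounded by $\sum_kh_k\le\gamma/2$. By induction the first $k$ coordinates of $v^{(k)}$ vanish, so $v^{(n)}=0$. Substituting $\operatorname{clip}_{h_k}(y^{(k)})=y^{(k)}-v^{(k)}$ gives
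$$B(u+X(u))=\sum_{k=1}^nB\big(v^{(k-1)}-y^{(k)}\big)=\sum_{k=0}^{n-1}M_{c_{k+1}}v^{(k)}.\tag{2}$$

Write $u_t=2\Phi(g_t)-1$, where $\Phi$ is the normal distribution function. This is an odd $1$-Lipschitz function of $g$. By (1) and induction, so are all the vectors $y^{(k)}$ and $v^{(k)}$. Moreover, each coordinate $y^{(k)}_t$ is $c_k^{-1/2}$-Lipschitz.

Let $J_k=\{t:|y_t^{(k)}|\ge h_k\}$ and $J_0=[n]$. Lemma A.2 applies to $v^{(k)}$ with the set $J_k$, taking $h=0$ when $k=0$. Fact A.1(b) and the choice of $c_k$ give, for all $k\ge0$,
$$\Pr[t\in J_k]\le\delta_k:=2e^{-2qk},\qquad\sqrt{c_{k+1}}=8\gamma^{-1}2^k\sqrt{q(k+1)}.\tag{3}$$

**Moments.** Let $a=M_{c_{k+1}}^\top\theta$. By Lemma A.2, the Gaussian moment bound and the triangle inequality in $L^{q/2}$,
$$\big\|\langle a,v^{(k)}\rangle\big\|_{L^q}\le\frac\pi2\sqrt q\,\Big\|\sum_ta_t^2\mathbf 1_{t\in J_k}\Big\|_{L^{q/2}}^{1/2}\le\frac\pi2\sqrt q\;\delta_k^{1/q}\sqrt{c_{k+1}}\,\|\theta\|_2 .$$
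By (3), this is at most $C\gamma^{-1}q\sqrt{k+1}\,(2/e^2)^k\|\theta\|_2$. Summing over $k$ in (2) proves the first claim.

**General norms.** Let $q=2+\log m$ and $\ell=\mathbb E\|G\|$. Every functional $x^*$ of dual norm one satisfies $\ell\ge\mathbb E|\langle x^*,G\rangle|=\sqrt{2/\pi}\,\|x^*\|_2$. Hence
$$\|x\|\le2\ell\,\|x\|_2\qquad\text{for all }x\in\mathbb R^m.\tag{4}$$
The covariance of $M_{c_1}g'$ is at most $c_1I$. So Lemma A.2 bounds the expected norm of the term $k=0$ in (2) by $\frac\pi2\sqrt{c_1}\,\ell\le C\gamma^{-1}\sqrt q\,\ell$. For $k\ge1$, the same lemma gives
$$\mathbb E\big\|M_{c_{k+1}}v^{(k)}\big\|_2^2\le\frac{\pi^2}4\delta_k\|M_{c_{k+1}}\|_F^2\le\frac{\pi^2}4\,m\delta_k\,c_{k+1}\le Ce^{-2k}c_{k+1}.$$
By (3) and (4), these terms contribute at most $C\gamma^{-1}\sqrt q\,\ell\sum_k\sqrt{k+1}\,(2/e)^k$. The series converges. ∎

### B.2 Proof of Proposition 3.3

Put $D=\log m/\log(1/\varepsilon)\ge1$. We take $\varepsilon_0$ small, so $m\ge1/\varepsilon_0$ is large and $\gamma\ge1/2$. Zero columns receive fair signs. If either of the first two steps below fails, the process finishes with fair signs.

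**Step 1: Reduction to $m^3$ columns.** Any finite set of vectors contains a basis of its span in which all its members have coefficients in $[-2,2]$. Such a basis can be found in polynomial time [4]. Remove such bases $R_1,\dots,R_{m^2}$ from the columns one after another. Their union $R$ has at most $m^3$ elements. If the columns run out, set $w=0$ and $x^0=0$ and go to Step 2.

Otherwise, express the leftover columns in the basis $R_{m^2}$. The coefficient vectors have Euclidean norm at most $2\sqrt m$. Sign them by Proposition 3.2 with $q=2$, and let $w$ be the resulting signed sum of columns. By Markov's inequality, with probability at least $0.99$ the coefficients of $w$ in $R_{m^2}$ have $\ell_1$ norm at most $Cm^{3/2}$.

Each member of $R_{m^2}$ has coefficients in $[-2,2]$ in every $R_i$. So for every $i$ we can write $w=B_{R_i}y_i$ with $\|y_i\|_\infty\le Cm^{3/2}$. Define $x^0=-y_i/m^2$ on $R_i$. For large $m$,
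$$w+B_Rx^0=0,\qquad\|x^0\|_\infty\le1/4 .$$

**Step 2: Nested reserves.** Let $\lambda=\lceil32\log m\rceil$, $\beta=\sqrt\varepsilon$ and $r=\lceil8D\rceil$. Starting from $T_0=R$, form $T_k$ by keeping each element of $T_{k-1}$ independently with probability $\beta$. Put
$$S_k=T_{k-1}\setminus T_k,\qquad H_k=\lambda I+\sum_{j\in T_k}b_jb_j^\top,\qquad P_k=\lambda H_k^{-1}\preceq I .$$
We have $\mathbb E|T_r|\le m^3\varepsilon^{4D}=1/m$.

The matrix $\bar H=\mathbb E[H_k\mid T_{k-1}]$ dominates both $\lambda I$ and $\beta H_{k-1}$. Apply Fact A.1(e) to $\bar H^{-1/2}H_k\bar H^{-1/2}$, treating $\lambda I$ as $\lambda$ deterministic copies of $I$. Except with probability $1/m+rm^{-3}$, we obtain
$$T_r=\emptyset,\qquad H_k\preceq H_{k-1}\preceq\tfrac2\beta H_k\quad(1\le k\le r).$$

Fix such sets. The matrix $Y=H_k^{-1/2}H_{k-1}H_k^{-1/2}$ has spectrum in $[1,2/\beta]$, so $Y-I\preceq\frac2\beta(I-Y^{-1})$. Conjugating by $\lambda H_k^{-1/2}$ and summing over $k$ gives
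$$\sum_{k=1}^r\sum_{j\in S_k}P_kb_jb_j^\top P_k\;\preceq\;\frac{2\lambda^2}\beta\sum_{k=1}^r\big(H_k^{-1}-H_{k-1}^{-1}\big)\;\preceq\;\frac{2\lambda}\beta I.\tag{5}$$

**Step 3: The phases.** Set $W_0=0$. After phase $k$, each $j\in T_k$ has the fractional value $x^k_j=x^0_j-\langle b_j,W_k\rangle/\lambda$.

In phase $k$, suppose that $|x^{k-1}_j|\le1/2$ for all $j\in S_k$. Apply Fact 2.1 to $x^{k-1}/\gamma$ on $S_k$. This gives signs $\chi$ for which
$$E_k=\sum_{j\in S_k}(\gamma\chi_j-x_j^{k-1})b_j\quad\text{satisfies}\quad\|E_k\|_\infty\le C .$$
If the supposition fails, choose $\chi$ arbitrarily and define $E_k$ by the same formula.

For $j\in S_k$, independently set $Z_j=\chi_j$ with probability $1-\varepsilon$, and $Z_j=-\chi_j$ otherwise. This is $\varepsilon$-smooth. The variable $\xi_j=Z_j-\gamma\chi_j$ has conditional mean zero, magnitude at most $2$ and conditional variance at most $4\varepsilon$. Finish the phase by setting
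$$\nu_k=\sum_{j\in S_k}\xi_jb_j,\qquad W_k=W_{k-1}+P_k\nu_k .$$

Consider the sum of all columns, weighted by their signs if committed and by their fractional values otherwise. It is zero after Step 1. In phase $k$, committing $S_k$ adds $E_k+\nu_k$ to it. Updating the fractional values adds
$$-\frac1\lambda\sum_{j\in T_k}b_jb_j^\top P_k\nu_k=-(I-P_k)\nu_k .$$
Therefore
$$BZ=W_r+\sum_{k=1}^rE_k.\tag{6}$$

**Step 4: Concentration.** For $\|\theta\|_2\le1$, the terms $\xi_j\langle\theta,P_kb_j\rangle$ are martingale increments of magnitude at most $2$. By (5), their total conditional variance is at most $v=8\lambda\sqrt\varepsilon$. Take $a=40D$. For small $\varepsilon_0$,
$$\frac{ev}{2a}\le9\sqrt\varepsilon\log(1/\varepsilon)\le\varepsilon^{1/4}.$$
Fact A.1(f) then gives $\Pr[\max_k|\langle\theta,W_k\rangle|\ge40D]\le2\varepsilon^{5D}=2m^{-5}$.

Take a union bound over the $m$ coordinate vectors and the columns in $R$. Except with probability $4m^{-2}$, we have $\|W_r\|_\infty\le40D$ and
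$$|x^k_j|\le\frac14+\frac{40D}{\lambda}\le\frac12\qquad\text{for all }k\text{ and }j\in T_k .$$
On this event Fact 2.1 was used in every phase, so (6) gives $\|BZ\|_\infty\le40D+Cr=O(D)$. The failure probabilities sum to less than $0.05$ for large $m$. ∎

### B.3 Proof of Proposition 3.4

Let $Y=\{A^\top\theta:\|\theta\|_1\le1\}$. For $T\subseteq[n]$ and $v\in\mathbb R^T$, define
$$d_T(v,h)=\min_{x\in[-h,h]^T}\|A_T(v+x)\|_\infty=\max_{y\in Y}\sum_{j\in T}\big(v_jy_j-h|y_j|\big).$$
The equality is the minimax theorem. The function $d_T$ is convex in $v$ and positively homogeneous in $(v,h)$. For $0<h\le1$ put
$$\psi(N,h)=\sqrt{N\log\frac{e^2n}{h^2N}},\qquad\psi(0,h)=0 .$$
This is concave and increasing in $N\in[0,n]$.

We first correct Gaussian noise using the same columns that produced it.

**Lemma B.1.** *For all $T\subseteq[n]$ and $0<h\le1$, we have $\mathbb E\,d_T(g,h)\le6\,\psi(|T|,h)$.*

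*Proof.* Let $Q$ be the supremum of $\mathbb E\,d_T(g,h)/\psi(|T|,h)$ over nonempty $T$ and $0<h\le1$. It is finite, because the numerator is at most $n$ and the denominator is at least $1$.

Fix $T$ and $h$, and let $N=|T|$. Define $s>0$ by $e^{-s^2/2}=h^2N/(1600n)$, and let
$$K=\{v\in\mathbb R^T:\|A_Tv\|_\infty\le s\sqrt N\}.$$
The rows of $A_T$ have Euclidean norm at most $\sqrt N$. By Fact A.1(c),
$$\Pr[g\in K]\ge(1-e^{-s^2/2})^n\ge e^{-h^2N/800},\qquad\mathbb E\operatorname{dist}(g,K)^2\le h^2N/400 .$$

Let $\Pi$ be the Euclidean projection onto $K$. Since $K$ is convex and symmetric, $F(g)=g-\Pi g$ is odd and $1$-Lipschitz. The distance bound shows that $J=\{j:|F_j(g)|\ge h/2\}$ satisfies $\mathbb E|J|\le N/100$. Now decompose
$$g=\Pi g+\operatorname{clip}_{h/2}(F(g))+\phi_{h/2}(F(g)).$$
The first term lies in $K$. Half of the budget $h$ cancels the second. For the third we use Lemma A.2, followed by the concavity of $\psi$:
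$$\mathbb E\,d_T(g,h)\le s\sqrt N+\frac\pi2\,\mathbb E\,d_J(g',h/\pi)\le s\sqrt N+\frac\pi2\,Q\,\psi(N/100,h/\pi).$$
The logarithm in $\psi(N,h)$ is at least $2$. It follows that $s\sqrt N\le3\psi(N,h)$ and $\psi(N/100,h/\pi)\le\psi(N,h)/4$. Hence $Q\le3+Q/2$. ∎

Committed columns cannot correct their own noise. The next lemma shows that a random complementary half does almost as well.

**Lemma B.2.** *Let $(\xi_j)_{j\in T}$ be independent, with mean zero and values in $[-2,2]$. Let $S$ be an independent uniformly random subset of $T$. For $0<h\le1$,*
$$\mathbb E\min_{x\in[-h,h]^{T\setminus S}}\|A_S\xi_S+A_{T\setminus S}\,x\|_\infty\le36\,\psi(|T|,h/12).$$

*Proof.* Let $\delta_j=\mathbf 1_{j\in S}$ and $\sigma_j=2\delta_j-1$. By the minimax theorem, the minimum equals
$$\max_{y\in Y}\sum_{j\in T}\big(\delta_j\xi_jy_j-h(1-\delta_j)|y_j|\big).$$
Since $-h(1-\delta_j)=\frac h2\sigma_j-\frac h2$, this is at most
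$$\max_{y\in Y}\sum_{j\in T}\Big(\delta_j\xi_jy_j-\frac h4|y_j|\Big)+\max_{y\in Y}\sum_{j\in T}\Big(\frac h2\sigma_j|y_j|-\frac h4|y_j|\Big).$$
By Fact A.1(d), its expectation is at most $\mathbb E\,d_T((\delta_j\xi_j)_j,h/4)+\mathbb E\,d_T(h\sigma/2,h/4)$.

A mean-zero variable in $[-2,2]$ is dominated in convex order by twice a fair sign, and hence by $3g_1$. This domination extends to vectors with independent coordinates. Each of the two terms is therefore at most $\mathbb E\,d_T(3g,h/4)=3\,\mathbb E\,d_T(g,h/12)$. Apply Lemma B.1. ∎

*Proof of Proposition 3.4.* Start with $T_0=[n]$ and $x=0$. In phase $k=1,\dots,\lceil\log_2n\rceil$, do the following.

1. Choose a uniformly random subset $S_k\subseteq T_{k-1}$, and let $T_k=T_{k-1}\setminus S_k$.
2. For $j\in S_k$, draw independent signs $Z_j$ with means $x_j$. Put $\xi_j=Z_j-x_j$, and replace $x_j$ by $Z_j$.
3. On $T_k$, add to $x$ the minimizer of Lemma B.2 for $h=\gamma2^{-k}$.

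Finally, draw any remaining signs with their current means. The expected number of these is at most one.

Uncommitted coordinates always satisfy $|x_j|\le\sum_k\gamma2^{-k}\le\gamma$, so the process is $\varepsilon$-smooth. The means are fixed before $S_k$ is chosen, so Lemma B.2 bounds the change of $Ax$ in phase $k$. Since $\mathbb E|T_{k-1}|=n2^{1-k}$, concavity gives
$$\mathbb E\|AZ\|_\infty\le2+36\sum_{k\ge1}\psi\big(n2^{1-k},\gamma2^{-k}/12\big)\le2+C\sum_{k\ge1}\sqrt{n2^{-k}k\log(2/\gamma)} .$$
This is $O(\sqrt{n\log(2/\gamma)})$. For the running time, it is enough to solve each linear program to additive error $1/n$. ∎

## C Lower Bounds

The choice $\hat p_t=\varepsilon+\gamma p_t$ is an admissible error process. It flips each sign independently with probability $\varepsilon$, and it turns any walk into an $\varepsilon$-smooth process. For Theorems 2.2 and 2.4 it therefore suffices to consider smooth processes.

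**Lemma C.1.** *Let $Z\in\{\pm1\}^n$ be the output of an $\varepsilon$-smooth process.*

*(a) $Z$ can be coupled to dominate, coordinatewise, a vector of independent signs that equal $+1$ with probability $\varepsilon$.*

*(b) The relative entropy of the law of $Z$ with respect to the uniform law is at most $n\gamma^2$.*

*Proof.* For (a), attach an independent uniform $U_i\in[0,1]$ to each index, and set $Z(i_t)=+1$ exactly when $U_{i_t}\le\rho_t$. Then $U_i\le\varepsilon$ implies $Z(i)=+1$.

For (b), compare with the same process run with every $\rho_t$ replaced by $1/2$, whose output is uniform. Each step contributes relative entropy at most $(2\rho_t-1)^2\le\gamma^2$. The chain rule and data processing finish the proof. ∎

**Lower bound in Theorem 2.2.** A single coordinate vector has discrepancy $1$, which settles $\varepsilon=0$. For $\varepsilon>0$, let $B$ contain $k$ copies of each of the $m$ coordinate vectors. Let $S$ be a sum of $k$ independent signs that equal $+1$ with probability $\varepsilon$. By Lemma C.1(a), if $\Pr[S\ge D]\ge1/m$, then $\|BZ\|_\infty\ge D$ with probability at least $1-1/e$. In that case $\operatorname{disc}_\varepsilon(B)\ge D$.

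*Case $\varepsilon\le1/4$.* Take $k=D=\lfloor\log m/\log(1/\varepsilon)\rfloor$. Then $\Pr[S\ge D]=\varepsilon^k\ge1/m$. Since $\Lambda=\Theta(\log(1/\varepsilon))$, the bound $\max\{1,k\}$ has the claimed order.

*Case $\varepsilon>1/4$ and $a:=\frac15\log(m/2)\ge8$.* Here $2\gamma\le\Lambda\le3\gamma$. Take $k=\lceil a/\gamma^2\rceil$. Consider the mirrored law, in which each sign is $+1$ with probability $1-\varepsilon$. Under it, Chebyshev's inequality puts $S$ in $[\gamma k/2,3\gamma k/2]$ with probability at least $1/2$. The original law has density $e^{-\Lambda S}$ with respect to the mirrored one. Hence
$$\Pr[S\ge\gamma k/2]\ge\tfrac12e^{-9\gamma^2k/2}\ge\tfrac12e^{-5a}=1/m .$$
So $\operatorname{disc}_\varepsilon(B)\ge a/(2\gamma)$, which has the claimed order.

*Case $\varepsilon>1/4$ and $a<8$.* Now $m$ is bounded, and we need a bound of $\Omega(1/\gamma)$. This is trivial if $\gamma>1/10$. Otherwise use $k=\lfloor1/(100\gamma^2)\rfloor$ copies of one coordinate vector. By Lemma C.1(b) and Pinsker's inequality, $Z$ is within $0.08$ of uniform in total variation. By the Paley-Zygmund inequality, a sum of $k$ fair signs has magnitude at least $\sqrt k/2$ with probability at least $3/16$. Since $3/16-0.08>0.1$, we get $\operatorname{disc}_\varepsilon\ge\sqrt k/2$. ∎

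**Lower bound in Theorem 2.4.** We use the standard binomial estimate: there are constants $c_0\in(0,1]$ and $C_0\ge2$ such that a sum of $n$ fair signs exceeds $s\sqrt n$ in magnitude with probability at least $c_0e^{-C_0s^2}$, for $0\le s\le\sqrt n/2$.

Let $\tau=\gamma^2+1/n$. If $\tau>(c_0/2)^2$, then $\min\{2/\gamma,n\}$ is bounded, and a Hadamard matrix padded with zeros gives $\Omega(\sqrt n)$. Otherwise define $s>0$ by $c_0e^{-C_0s^2}=2\tau$. Then
$$\frac{\log(1/\tau)}{2C_0}\le s^2\le\frac{\log n}{C_0}\le\frac n4 .$$
For a uniformly random $A\in\{\pm1\}^{n\times n}$ and a fixed $z$, we have $\Pr[\|Az\|_\infty\le s\sqrt n]\le e^{-2\tau n}$. So for some $A$, the set $\mathcal G=\{z:\|Az\|_\infty\le s\sqrt n\}$ has uniform measure at most $e^{-2\tau n}$. Lemma C.1(b) and data processing for the event $\mathcal G$ give
$$\Pr[Z\in\mathcal G]\le\frac{n\gamma^2+\log2}{2\tau n}\le\frac12 .$$
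Thus $\operatorname{disc}_\varepsilon(A)\ge s\sqrt n$. This has the claimed order because $1/\tau\ge\frac12\min\{\gamma^{-2},n\}$. ∎

**Proof of Theorem 2.5.** We run Spencer's orthogonal-vector strategy [22] against a hidden sign sequence. Let $\sigma_1,\dots,\sigma_n$ be independent fair signs, and let $y_0=0$. By a fixed rule, choose a unit vector $b_t\in\mathbb R^2$ orthogonal to $y_{t-1}$, and set $y_t=y_{t-1}+\sigma_tb_t$. Then $\|y_n\|_2=\sqrt n$, and $b_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$.

Use the admissible error process $\hat p_t=(1-\varepsilon)p_t+\varepsilon\mathbf 1_{\sigma_t=1}$, and let $w_t=\sum_{j\le t}z(j)b_j$. Since the walk is online, $\sigma_t$ is independent of $(p_t,w_{t-1},b_t)$. In the identity
$$\langle w_t,y_t\rangle-\langle w_{t-1},y_{t-1}\rangle=\sigma_t\langle w_{t-1},b_t\rangle+z(t)\langle b_t,y_{t-1}\rangle+z(t)\sigma_t ,$$
the first term has mean zero, the second vanishes, and the third has mean $\varepsilon$. Hence
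$$\varepsilon n=\mathbb E\langle w_n,y_n\rangle\le\sqrt n\;\mathbb E\|w_n\|_2 .$$
Some value of $\sigma$ therefore satisfies $\mathbb E[\|w_n\|_2\mid\sigma]\ge\varepsilon\sqrt n$. Fixing it fixes both the vectors and the error process. ∎
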